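\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\begin{document}

\title[Partial Exchangeability and Robust Bundling]{Multi-Dimensional Screening: Partial Exchangeability and the Limits of Robust Bundling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monopolist sells $n$ goods to a buyer with additive values, who learns about these values from a signal that the seller does not know. Deb and Roesler showed that pure bundling at a random price maximizes the seller's worst-case profit when the prior is exchangeable. We determine what survives under weaker symmetry. Call a prior $k$-exchangeable if every list of $k$ distinct goods has the same joint distribution of values. We study the largest ratio, over all bounded $k$-exchangeable priors, between the optimal revenue guarantee and that of random pure bundling. With identical marginals ($k=1$), the ratio is asymptotic to $\ln\ln n$. For $k\ge2$, it is asymptotic to $\ln\ln\ln(n/k^2)$ as $n/k^2\to\infty$. As $n$ grows, it tends to one if and only if $k/\sqrt n\to\infty$.
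\end{abstract}

\maketitle

\section{Introduction}

How alike must a monopolist's goods be for her to sell them only as a bundle? \citet{DR21} give a striking answer for a seller who knows the prior distribution of the buyer's values but not what he has learned about them. If the prior is exchangeable, no mechanism has a better worst-case profit than a random price for the grand bundle. The reason is that nature can inform the buyer about his total value alone. His estimates of all goods then coincide, and the seller has only one dimension to screen.

Exchangeability restricts the joint distribution of all $n$ values at once. A seller with a large catalog may know much less: that single goods look alike, or that pairs or small groups do. Deb and Roesler end their paper by observing that their proof breaks down when only the marginals are identical, for example when different pairs of goods are correlated differently. This leaves open whether pure bundling remains nearly optimal for such priors, and whether it would help to make all pairs alike.

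We answer both questions. Call a prior \emph{$k$-exchangeable} if every list of $k$ distinct goods has the same joint distribution of values. Thus $k=1$ means identical marginals and $k=n$ means exchangeability. For a buyer with bounded additive values, let $\rho(n,k)$ be the supremum, over these priors, of the optimal revenue guarantee divided by the best guarantee of random pure bundling. The theorem of Deb and Roesler says that $\rho(n,n)=1$. We prove that
\[
\begin{array}{ll}
\rho(n,1)\sim\ln\ln n & \text{as } n\to\infty,\\[3pt]
\rho(n,k)\sim\ln\ln\ln(n/k^2) & \text{for } k\ge2, \text{ as } n/k^2\to\infty,\\[3pt]
\rho(n,k_n)\to1 & \text{if and only if } k_n/\sqrt n\to\infty.
\end{array}
\]

The lower bounds limit any extension of their theorem along these lines. Even if all lists of $n^{0.49}$ goods are statistically identical, pure bundling secures no constant fraction of the optimal guarantee. The upper bounds show that much of the theorem survives nonetheless. Identical marginals alone hold the loss to a doubly logarithmic factor, whatever the correlation and the range of values. Symmetry among a vanishing fraction of the goods makes pure bundling asymptotically optimal.

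The intuition comes from the case of one good. Normalize the guarantee of pure bundling to one. A unit of expected value carried by rare types of size $V$ secures only about $1/\ln V$ in revenue, because nature can spread those types over a Pareto distribution. If different groups of goods carry the value at different sizes, the seller can give each group its own price distribution. Her gain is then about $\int \mathrm{d}(\ln V)/\ln V$, taken over the sizes at which groups can be told apart. Identical marginals effectively confine this range to $V\le\operatorname{poly}(n)$. Pairwise symmetry confines it to $V\le\operatorname{poly}(\ln n)$. Further symmetry does surprisingly little, because differences among lists of $k$ goods can be canceled exactly on a rare event in which the buyer values about $n/k^2$ goods or more. That event is too remote to help pure bundling until $k$ reaches $\sqrt n$.

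\subsection*{Related Literature}

The one-good theory is due to \citet{RS17}, who identify the truncated Pareto signal, and \citet{Du18}, who finds the robust random price. We use both throughout. The closest paper is \citet{DR21}, from which we take the model and the idea of steering the buyer's estimates to the diagonal. Its published version \citep{DR24} shows that it is robustly optimal to bundle goods that can be permuted without changing the prior. \citet{CZ22} extend the optimality of bundling to priors that decompose into a comonotone common component and mean-zero idiosyncratic components. These are sufficient conditions for exact optimality, and they restrict the entire joint distribution. We are not aware of earlier bounds on the robust loss from bundling in terms of the symmetry of low-dimensional marginals.

A second literature compares simple and optimal mechanisms. When the buyer knows his values and they are correlated, the ratio can be infinite even for two goods \citep{HN19}. \citet{Ca17} studies a seller who knows only the marginals, and \citet{GW24} study auctions under $k$-wise independence. In those two papers nature chooses the correlation. Here the prior is known and nature chooses only the signal.

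The threshold $\sqrt n$ has the same origin as in approximate inclusion--exclusion \citep{LN90} and the approximate degree of the OR function \citep{NS94}. We borrow the use of Chebyshev polynomials from that work. The duality between low-degree polynomials and measures with matching marginals is also standard \citep[see][]{BIVW16}, and the complex product measures in Lemma \ref{lem:cancel} are a form of the classical Riesz products. Our problem requires two further things: a nonnegative correction that adds little expected value, and a way to turn approximate symmetry into a signal that limits every mechanism.

\section{The Model}

A seller has one unit of each of $n\ge2$ goods and no costs. We write $|x|=\sum_i|x_i|$, let $\one_S$ be the indicator vector of a set $S$ of goods, and put $\one=(1,\dots,1)$ and $u=\one/n$. The notation $\E[\,\cdot\,;C]$ stands for the expectation restricted to the event $C$.

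\head{Type Space:} The buyer's type $\theta\in\mathbb{R}^n_+$ is drawn from a prior $F$ that has bounded support and is not concentrated at zero. Values are additive, and $X=|\theta|$ is the grand bundle value. For $1\le k\le n$, the prior is \emph{$k$-exchangeable} if $(\theta_{i_1},\dots,\theta_{i_k})$ has the same distribution for every ordered list of distinct goods $i_1,\dots,i_k$.

\head{Signals:} A signal is any random variable jointly distributed with $\theta$. The buyer is risk neutral and acts on his estimate $s=\E[\theta\mid\text{signal}]$.

\head{Mechanism:} A mechanism is a compact menu of pairs $(q,t)\in[0,1]^n\times\mathbb{R}_+$ that contains $(0,0)$. The buyer picks an entry that maximizes $q\cdot s-t$. For $s\in\mathbb{R}^n_+$, we write $U(s)$ for the maximum and $t(s)$ for the largest payment among the maximizers. The mechanism is \emph{random pure bundling} if every $q$ in it is a multiple of $\one$.

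\head{Revenue Guarantees:} The guarantee of a mechanism is the infimum of its expected revenue over signals and buyer best responses. Let $R(F)$ be the supremum of the guarantee over all mechanisms, and $B(F)$ its supremum over random pure bundling mechanisms. For the reverse timing, in which nature moves first, let
\[
R^+(F)=\inf_{\text{signals}}\ \sup_{\text{mechanisms}}\E[t(s)].
\]
Then $B\le R\le R^+$. All three scale linearly with values. We also write $R(\theta)$ for $R(F)$, and similarly for $B$ and $R^+$. Our object of study is
\[
\rho(n,k)=\sup\{R(F)/B(F): F\text{ is a $k$-exchangeable prior for $n$ goods}\}.
\]

\medskip
We need two known facts, whose short proofs are in the appendix. For a bounded random variable $X\ge0$, put $\Psi(V)=\E\min\{X,V\}$. Call $\pi>0$ \emph{admissible} for $X$ if
\[
\Psi(V)\le\pi+\pi\ln(V/\pi)\qquad\text{for all }V\ge\pi .
\]

\begin{lemma}[Roesler and Szentes; Du]\label{lem:one}
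Consider one good with value $X$.
\begin{enumerate}
\item[(i)] For $0<a<c$, a random price with density $1/(p\ln(c/a))$ on $[a,c]$ guarantees at least $(\Psi(c)-a)/\ln(c/a)$.
\item[(ii)] If $\pi$ is admissible, some signal has estimates at most $\pi\exp(\E X/\pi)$ and holds the revenue of every price to at most $\pi$.
\end{enumerate}
Consequently, $B(F)$ is the least admissible number for $X=|\theta|$.
\end{lemma}

The second fact is the price-discounting argument usually attributed to Nisan \citep[see][]{CHK07}.

\begin{lemma}\label{lem:cont}
Let $\theta,\theta'$ be bounded types on one probability space and let $\eps\in(0,1)$. Each $\Pi\in\{B,R,R^+\}$ satisfies
\[
\Pi(\theta)\le\frac{\Pi(\theta')}{1-\eps}+\frac{\E|\theta-\theta'|}{\eps}.
\]
\end{lemma}

\subsection{Discussion of the model}

Deb and Roesler assume a positive density on a cube, whereas our examples are discrete. This does not affect $\rho$. Add independent uniform noise on $[0,\eta]$ to each value, and with probability $\eta$ replace the type by a uniform draw from a fixed larger cube. The new prior is still $k$-exchangeable and has a positive density. By Lemma \ref{lem:cont}, its values of $B$, $R$ and $R^+$ converge to the original ones as $\eta\to0$.

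They also allow a bundle $b$ to be worth $\kappa_b\sum_{i\in b}\theta_i$, with coefficient one for the grand bundle. When the lowest value is zero, their free-disposal assumption forces $\kappa_b\le1$. Every lottery over bundles is then worth $q\cdot\theta$ for some $q\in[0,1]^n$, so our upper bounds cover these values too.

\section{The loss from pure bundling}

Our first result concerns identical marginals.

\begin{theorem}\label{thm:one}
As $n\to\infty$, $\rho(n,1)=(1+o(1))\ln\ln n$.
\end{theorem}

Making all pairs alike adds one logarithm. Going from pairs to lists of length $n^{0.49}$ does not even change the leading constant.

\begin{theorem}\label{thm:two}
Uniformly over $k\ge2$, as $n/k^2\to\infty$,
\[
\rho(n,k)=(1+o(1))\ln\ln\ln(n/k^2).
\]
\end{theorem}

The third result identifies the order of symmetry at which the conclusion of Deb and Roesler returns asymptotically.

\begin{theorem}\label{thm:three}
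Let $1\le k_n\le n$. Then $\rho(n,k_n)\to1$ if and only if $k_n/\sqrt n\to\infty$.
\end{theorem}

We prove the lower bounds for $R$ and the upper bounds for $R^+$, so all three theorems also hold when nature moves first. The lower bounds use only mechanisms that sell disjoint groups of goods at random prices. Those in Theorems \ref{thm:one} and \ref{thm:two} need only values in $\{0,1\}$. We prove the lower bounds in this section and the upper bounds in the next, starting from an example.

\head{Example.} Let $J2^{J+1}\le n$ and $\bar n=\lceil n/J\rceil$. Divide the goods into groups $S_1,\dots,S_J$, each of size $\bar n$ or $\bar n-1$. Put $N_j=2^{j+1}$ and $z_j=N_j/\bar n\le1$. At most one group is active, and group $j$ is active with probability $1/N_j$. Each good in an active group $j$ independently has value one with probability $z_j$. All other values are zero. Every good has value one with probability $1/\bar n$, so the marginals are identical.

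By Jensen's inequality,
\begin{equation}\label{eq:exPsi}
\Psi(V)\le\sum_{j\ge1}\min\{1,V/N_j\}\le\log_2V+\tfrac12\qquad(V\ge1).
\end{equation}
Indeed, the sum equals $\frac12$ at $V=1$, equals $m$ at $V=2^m$ for integers $m\ge1$, and is linear in between. Since $\pi(1-\ln\pi)\ge\frac12$ at $\pi=1/\ln2$, this number is admissible. Hence $B\le1/\ln2$.

Now sell each group separately, using the price in Lemma \ref{lem:one}(i) on $[1/j,N_j]$ for group $j$. When that group is active, its value $X_j$ has mean between $N_j(1-1/\bar n)$ and $N_j$, and variance at most $N_j$. Therefore $\E\min\{X_j,N_j\}\ge1-1/\bar n-N_j^{-1/2}\ge1-2N_j^{-1/2}$. Every signal about $\theta$ is a signal about each $X_j$, so
\begin{equation}\label{eq:exR}
R\ge\sum_{j=1}^J\frac{1-2N_j^{-1/2}-1/j}{(j+1)\ln2+\ln j}=\frac{\ln J}{\ln2}-O(1).
\end{equation}
Taking $J=\lfloor\frac12\log_2n\rfloor$ gives $\rho(n,1)\ge\ln\ln n-O(1)$, the lower bound in Theorem \ref{thm:one}.

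\subsection{Proof of the lower bounds in Theorems \ref{thm:two} and \ref{thm:three}}

The example is not even $2$-exchangeable, since goods from different groups are never valued together. We repair it by adding a small measure on types who typically value many goods.

For $x\in\mathbb{C}^n$, let $\Ber(x)$ be the complex product measure on $\{0,1\}^n$ whose $i$th factor gives weight $x_i$ to one and $1-x_i$ to zero. Let $\mathcal{P}_k$ be the space of real multilinear polynomials of degree at most $k$. For $f\in\mathcal P_k$ we have $\int f\dd\Ber(x)=f(x)$. We write $f_l$ for the homogeneous part of $f$ of degree $l$. A measure on $\{0,1\}^n$ is $k$-exchangeable if the integral of each $f\in\mathcal P_k$ is unchanged when the variables of $f$ are permuted.

\begin{lemma}\label{lem:cancel}
Let $1\le L\le n/4$, and define
\[
\Gamma=10\exp\big(8+4k\sqrt{L/n}\big),\qquad
\|f\|=\max_{L/n\le y\le1/2}\ \frac1{ny}\int|f|\dd\Ber(y\one).
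\]
\begin{enumerate}
\item[(i)] For every $f\in\mathcal P_k$, every set $S$ of goods and every $l$,
\[
|f_l(\one_S)|\le\Gamma L\,(n/\sqrt L)^l\,\|f\|.
\]
\item[(ii)] Let $\lambda$ be a linear functional on $\mathcal P_k$ with $|\lambda(f)|\le K\|f\|$, where $K>0$. There are measures $0\le\nu\le2W$ such that
\[
\lambda(f)+\int f\dd\nu=\int f\dd W\qquad\text{for all }f\in\mathcal P_k .
\]
Here $W$ is a nonnegative combination of measures $\Ber(y\one)$ with $L/n\le y\le\frac12$, its total mass is at most $K/L$, and $\int X\dd W=K$.
\end{enumerate}
\end{lemma}

We use two classical facts about polynomials. First, for odd $d$ the Chebyshev polynomial $T_d$ is odd, with $|T_d(\sin\varphi)|=|\sin d\varphi|$ and $|T_d(\ii\sinh\varphi)|=|\sinh d\varphi|$. Hence $\omega_d(z)=(T_d(z)/(dz))^2$ is a polynomial of degree $d-1$ in $z^2$, and
\begin{equation}\label{eq:cheb}
\omega_d(0)=1,\qquad 0\le\omega_d(z)\le\min\{1,(dz)^{-2}\}\ \text{ on }[-1,1],\qquad|\omega_d|\ge1\ \text{ on }\ii\mathbb{R}.
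\end{equation}
The second is Bernstein's growth inequality \citep[Chapter 4]{DL93}. If a complex polynomial of degree at most $m$ has modulus at most one on $[-1,1]$, then for $w>0$ its modulus at $\ii w$ is at most $(w+\sqrt{1+w^2})^m\le e^{mw}$.

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
(i) Put $\kappa=\sqrt{L/n}\le\frac12$. Fix an angle $\varphi$ and consider the curve
\[
y(r)=r^2+\kappa^2,\qquad\gamma(r)=\kappa\cos\varphi+r\sin\varphi,\qquad x(r)=y(r)\one+\frac{\ii\gamma(r)}{\sqrt n}\one_S .
\]
For real $r\in[-\frac12,\frac12]$ we have $L/n\le y\le\frac12$, and $\gamma^2\le y$ by Cauchy--Schwarz. Thus
\[
|x_i|\le\sqrt{y^2+y/n}\le y+\tfrac1{2n},\qquad|1-x_i|\le\sqrt{(1-y)^2+y/n}\le1-y+\tfrac1{2n}.
\]
It follows that $|\Ber(x(r))|\le(1+1/n)^n\Ber(y'\one)$ pointwise, where $y'=(y+\frac1{2n})/(1+\frac1n)$. This number lies in $[y,\frac12]$ and is at most $\frac32y$. Consequently,
\[
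|f(x(r))|\le e\,ny'\|f\|\le5n(r^2+\kappa^2)\|f\|.
\]
Choose an odd $d\in[1/\kappa,2/\kappa]$. By \eqref{eq:cheb}, the polynomial $f(x(r))\,\omega_d(2r)$ has modulus at most $10L\|f\|$ on $[-\frac12,\frac12]$. Its degree is at most $2k+2d$. Bernstein's inequality in the variable $2r$, together with $|\omega_d(2\ii\kappa)|\ge1$, gives
\[
|f(x(\ii\kappa))|\le10L\,e^{4(k+d)\kappa}\|f\|\le\Gamma L\|f\|.
\]
But $x(\ii\kappa)=\ii e^{\ii\varphi}(\sqrt L/n)\one_S$, and $\varphi$ was arbitrary. So the polynomial $z\mapsto f(z\one_S)=\sum_lf_l(\one_S)z^l$ is bounded by $\Gamma L\|f\|$ on the circle $|z|=\sqrt L/n$. Cauchy's coefficient estimate proves (i).

(ii) Consider the functionals $f\mapsto(ny)^{-1}\int fg\dd\Ber(y\one)$, where $L/n\le y\le\frac12$ and $g:\{0,1\}^n\to[-1,1]$. They form a compact set in a finite-dimensional space, with support function $\|f\|$. By the separating hyperplane theorem, $\lambda/K$ is a convex combination of them, say with weights $\alpha_m$ and parameters $(y_m,g_m)$. Put
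\[
W=K\sum_m\frac{\alpha_m}{ny_m}\Ber(y_m\one),\qquad\nu=K\sum_m\frac{\alpha_m}{ny_m}(1-g_m)\Ber(y_m\one).
\]
These measures have all the stated properties.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:two}]
Let $L=n/k^2\le n/4$ be large, so that $\Gamma=10e^{12}$. Take the example with $J=\lfloor\frac12\log_2\ln L\rfloor$. Its expectation of $f\in\mathcal P_k$ is
\[
f(0)+\frac{f_1(\one)}{\bar n}+\lambda(f),\qquad\text{where}\quad\lambda(f)=\sum_{j=1}^J\frac1{N_j}\sum_{l\ge2}z_j^{\,l}f_l(\one_{S_j}).
\]
For large $L$ we have $nz_j\le JN_j\le\sqrt L/2$. Lemma \ref{lem:cancel}(i) therefore gives
\[
|\lambda(f)|\le\sum_{j=1}^J\frac{2\Gamma(JN_j)^2}{N_j}\|f\|\le K\|f\|,\qquad K=8\Gamma J^22^J=O\big((\ln L)^{2/3}\big).
\]
Take $\nu$ and $W$ from part (ii). The mass of $\nu$ is at most $2K/L\le\frac12$. In the example, no group is active with probability above $\frac12$. We may thus form a prior $F$ by adding $\nu$ and removing an equal mass $m_0$ from that event. Then
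\[
\int f\dd F=(1-m_0)f(0)+\frac{f_1(\one)}{\bar n}+\int f\dd W .
\]
The right side is invariant under permutations of the variables, so $F$ is $k$-exchangeable.

Only zero types were moved, so \eqref{eq:exR} still holds. For $V\ge1$, the function $\Psi$ has risen by at most
\[
2K\min\{1,V/L\}\le\zeta(1+\ln V),\qquad\zeta=\frac{2K}{1+\ln L}=O\big((\ln L)^{-1/3}\big),
\]
because $V/(1+\ln V)$ is increasing. Put $\pi=1/\ln2+\zeta$. By \eqref{eq:exPsi}, $\Psi(V)\le\pi\ln V+\frac12+\zeta$. Once $\zeta\le\frac14$, we have $\pi(1-\ln\pi)\ge\frac34$, so $\pi$ is admissible. Hence
\[
\frac{R(F)}{B(F)}\ge\frac{\ln J-O(1)}{1+\zeta\ln2}=\ln\ln\ln L-O(1).\qedhere
\]
\end{proof}

When $k$ is a large multiple of $\sqrt n$, only a small asymmetry can be hidden in this way. We exploit it by making the seller indifferent between two bundle price distributions.

\begin{proof}[Proof of the ``only if'' part of Theorem \ref{thm:three}]
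Fix $A>0$. It suffices to find $\eps>0$, depending only on $A$, such that $\rho(n,k)\ge1+\eps/12$ whenever $k\le A\sqrt n$ and $n$ is large.

\step{Step 1: A hidden asymmetry.} Split the goods into $S_1$ and $S_2$, with shares $\alpha_1=\lceil n/2\rceil/n$ and $\alpha_2=1-\alpha_1\ge\frac13$. Put $X_g=\alpha_g^{-1}\sum_{i\in S_g}\theta_i$ for $g=1,2$. Let $\nu_0$ be the uniform distribution on the coordinate unit vectors of the goods in $S_1$. Then $\int f\dd\nu_0=f(0)+\lambda(f)$, where $\lambda(f)=f_1(\one_{S_1})/(\alpha_1n)$.

For $L\ge1$ and $n\ge4L$, Lemma \ref{lem:cancel} applies with $K=20\sqrt L\,e^{8+4A\sqrt L}$. It gives a measure $\nu$ such that $\nu_0+\nu$ is k-exchangeable. Under $\Ber(y\one)$ with $y\ge L/n$,
\[
\Pr(X_g<e^2)\le e^8\,\E\exp\Big(-\sum_{i\in S_g}\theta_i\Big)\le e^{8-(1-1/e)L/3}\le e^{8-L/5}.
\]
Thus $\nu(X_g<e^2)\le(2K/L)e^{8-L/5}$. Fix $L$, depending only on $A$, so that this is at most $1/(12e^2)$.

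\step{Step 2: The prior.} Let $F$ consist of the measure $\eps(\nu_0+\nu)$, atoms $p_1$ and $p_2$ at the diagonal types $eu$ and $e^2u$, and the remaining mass at zero. Choose $p_1,p_2$ to solve the linear equations $\Psi(e)=2$ and $\Psi(e^2)=3$.

At $\eps=0$ the solution has $p_1+p_2=2/e$ and $p_2=1/(e^2-e)$, so all three atoms are positive. Call the resulting function $\Psi_0$. It interpolates linearly between $(0,0)$, $(e,2)$ and $(e^2,3)$, and is constant afterwards. On $[1,\infty)$, the difference $1+\ln V-\Psi_0(V)$ is positive except at $e$ and $e^2$, where its one-sided derivatives are nonzero. It also tends to infinity. It is therefore at least $c_0\min\{1,|V-e|,|V-e^2|\}$ for an absolute constant $c_0>0$.

The mass of $\eps(\nu_0+\nu)$ and its integral of $X$ are both at most $\eps'=\eps(1+2K)$. So $p_1$ and $p_2$ move by $O(\eps')$. The function $\Psi-\Psi_0$ vanishes at $e$ and $e^2$, and its supremum norm and Lipschitz constant are $O(\eps')$. Hence, for a small $\eps>0$ depending only on $A$, $F$ is a $k$-exchangeable probability measure with $\Psi(V)\le1+\ln V$ for all $V\ge1$. This gives $B(F)\le1$.

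\step{Step 3: The mechanism.} On the diagonal, $X_1=X_2=X$. Under $\nu_0$ we have $X=1$, $X_1=1/\alpha_1\le2$ and $X_2=0$. With Step 1, this yields
\[
\E\min\{X_1,e\}\ge2+\eps\Big(\frac1{\alpha_1}-1-\frac1{12}\Big),\qquad\E\min\{X_2,e^2\}\ge3-\eps\Big(1+\frac1{12}\Big).
\]
Sell $S_1$ and $S_2$ at the prices of Lemma \ref{lem:one}(i) on $[\alpha_1,\alpha_1e]$ and $[\alpha_2,\alpha_2e^2]$. The guarantee is at least
\[
\alpha_1\big(\E\min\{X_1,e\}-1\big)+\frac{\alpha_2}2\big(\E\min\{X_2,e^2\}-1\big)\ge1+\eps\Big(\frac{\alpha_2}2-\frac1{12}\Big)\ge1+\frac\eps{12}.\qedhere
\]
\end{proof}

\section{A signal that limits every mechanism}

We turn to the upper bounds. Throughout this section, values are scaled so that $B(F)=1$. Lemma \ref{lem:one} then gives
\begin{equation}\label{eq:norm}
\Psi(e^\tau)\le1+\tau^+\qquad\text{for all }\tau\in\mathbb{R},
\end{equation}
where $\tau^+=\max\{\tau,0\}$. Without exchangeability, information about $X$ may move the buyer's estimate off the diagonal. We measure this effect by
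\[
M(\tau)=\E\big[\theta\exp(-Xe^{-\tau})\big],\qquad D(\tau)=\big|\,M(\tau)-|M(\tau)|\,u\,\big|.
\]
Roughly, $M(\tau)$ is the expected value carried by types of size below $e^\tau$, and $D(\tau)$ is its distance from the diagonal. For $\Lambda\ge1$, call $F$ \emph{$\Lambda$-balanced} if
\[
\int_0^{2T}D(\tau)\dd\tau\le\Lambda T\qquad\text{for all }T\ge\Lambda .
\]
A $\Lambda$-balanced prior is also balanced for every larger $\Lambda$. The first proposition derives balance from symmetry. The second turns balance into a bound on revenue.

\begin{proposition}\label{prop:bal}
Let $F$ be $k$-exchangeable with $B(F)=1$.
\begin{enumerate}
\item[(i)] $F$ is $\Lambda$-balanced with $\Lambda=12(1+\ln n)$.
\item[(ii)] If $k\ge2$, then $F$ is $\Lambda$-balanced with $\Lambda=C\ln\ln(16+n/k^2)$, where $C$ is an absolute constant. Moreover, $D(\tau)\le36(n/k^2)(1+\tau^+)$ for all $\tau$.
\end{enumerate}
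\end{proposition}

\begin{proposition}\label{prop:sig}
Let $F$ be $\Lambda$-balanced with $B(F)=1$, and let $0<\eps\le\frac1{10}$.
\begin{enumerate}
\item[(i)] $R^+(F)\le\frac{1+\eps}{1-\eps}\ln\Lambda+C_\eps$, where $C_\eps$ depends only on $\eps$.
\item[(ii)] There is $\eta>0$, depending only on $\eps$ and $\Lambda$, such that $R^+(F)\le1+20\eps$ whenever $D(\tau)\le\eta(1+\tau^+)$ for all $\tau$.
\end{enumerate}
\end{proposition}

These complete the proofs of the theorems. Since $\eps$ is arbitrary, Proposition \ref{prop:sig}(i) with the two values of $\Lambda$ gives the upper bounds in Theorems \ref{thm:one} and \ref{thm:two}. If $k_n/\sqrt n\to\infty$, then $\Lambda$ can be taken constant and $36n/k_n^2\to0$. Proposition \ref{prop:sig}(ii) then gives the ``if'' part of Theorem \ref{thm:three}.

\subsection{Proof of Proposition \ref{prop:bal}}

Fix $\tau$ and put $V=e^\tau$. Given $\theta$, draw independent Poisson variables $P_i$ with means $\theta_i/V$. Define
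\[
P=\sum_iP_i,\qquad Y_i=\min\{P_i,1\},\qquad N=\sum_iY_i\le P,\qquad Z_i=\theta_i(1-Y_i).
\]
The pairs $(Z_i,Y_i)$ are $k$-exchangeable, and $M_i(\tau)=\E[Z_i;N=0]$. Let $\alpha$ be the vector of signs of $M(\tau)-|M(\tau)|u$, with its average subtracted from each coordinate. Then $\sum_i\alpha_i=0$, $|\alpha_i|\le2$ and $\sum_i\alpha_i^2\le n$. With $Q=\sum_i\alpha_iZ_i$, we have
\begin{equation}\label{eq:DQ}
D(\tau)=\alpha\cdot M(\tau)=\E[Q;N=0].
\end{equation}

\step{Step 1: Two estimates.} For an integer $m\ge1$, let
\[
\Phi_m(\tau)=V\,\E\min\{(P-1)^+,m\}=V\sum_{l=1}^m\Pr(P>l).
\]
Let $G_l$ be a sum of $l+1$ independent standard exponential variables, independent of $\theta$. Then $\E[1/G_l]=1/l$ and $\Pr(P>l\mid\theta)=\Pr(V\le X/G_l\mid\theta)$. Hence
\[
\int_{-\infty}^TV\Pr(P>l\mid\theta)\dd\tau=\int_0^{e^T}\Pr(V\le X/G_l\mid\theta)\dd V\le\min\{e^T,X/l\}.
\]
The right side has expectation $\Psi(le^T)/l$. Summing over $l$ and using \eqref{eq:norm}, we get
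\begin{equation}\label{eq:Phi}
\int_0^T\Phi_m(\tau)\dd\tau\le(1+\ln m)(1+T+\ln m)\qquad(T\ge0).
\end{equation}

Next, $z^re^{-z}\le1-e^{-z}$ for $z\ge0$ and $r\in\{1,2\}$. So $\E[Z_i^r\mid\theta]\le V^r\,\E[Y_i\mid\theta]$. Given $\theta$, the variable $N-Y_i$ is independent of $Y_i$. Thus every function $g\ge0$ with $g(0)=0$ satisfies
\begin{equation}\label{eq:switch}
\E\Big[\sum_iZ_i^r\,g(N)\Big]\le V^r\,\E[Ng(N-1);N\ge2]\le2V^r\,\E[(N-1)g(N-1);N\ge2].
\end{equation}
In particular,
\begin{equation}\label{eq:switch2}
\E\Big[\sum_iZ_i^r\,g(N)\Big]\le2V^{r-1}\Phi_m(\tau)\qquad\text{if also }g(j)\le\min\{1,m/j\}\text{ for }1\le j\le n.
\end{equation}

\step{Step 2: Identical marginals.} Here $\E Q=0$. By \eqref{eq:DQ} and \eqref{eq:switch2}, $D=-\E[Q;N\ge1]\le4\Phi_n$. For $T\ge1+\ln n$, inequality \eqref{eq:Phi} gives $\int_0^{2T}D\le12(1+\ln n)T$. This proves (i).

\step{Step 3: The pointwise bound.} Let $k\ge2$, and let $d$ be the largest odd integer with $d\le k-1$. Then $d\ge k/3$. Put $h(j)=\omega_d(\sqrt{j/n})$ and $\ell=9n/k^2$. By \eqref{eq:cheb}, $h$ is a polynomial of degree at most $k-2$ with
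\[
h(0)=1,\qquad0\le h(j)\le\min\{1,\ell/j\}\quad(1\le j\le n).
\]
Each monomial in $Z_ih(N)$ or $Z_iZ_{i'}h(N)$ involves at most $k$ goods. So $\E[Z_ih(N)]$, $\E[Z_i^2h(N)]$ and $\E[Z_iZ_{i'}h(N)]$ do not depend on the choice of $i\ne i'$. They are also nonnegative. It follows that $\E[Qh(N)]=0$ and
\begin{equation}\label{eq:second}
\E[Q^2h(N)]=\E\big[(Z_1^2-Z_1Z_2)h(N)\big]\sum_i\alpha_i^2\le\E\Big[\sum_iZ_i^2h(N)\Big].
\end{equation}
By \eqref{eq:DQ}, $D=-\E[Qh(N);N\ge1]$. Applying \eqref{eq:switch} and then $\Pr(N\ge1\mid\theta)\le\min\{1,X/V\}$, we obtain
\[
D(\tau)\le4\ell V\Pr(N\ge2)\le4\ell\,\Psi(V)\le4\ell(1+\tau^+).
\]

\step{Step 4: The integrated bound.} Put $L=\lceil\ell\rceil$ and $m=\lceil(1+\ln L)^2\rceil$. The event $N=0$ contributes at most $\E[X^2e^{-X/V}]=2V^2\Pr(P=2)\le2V\Phi_L$ to the right side of \eqref{eq:second}. By \eqref{eq:switch2}, the event $N\ge1$ also contributes at most $2V\Phi_L$. So $\E[Q^2h(N)]\le4V\Phi_L$.

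Since $0\le h(N)\le1$, we have $|Q|h(N)\le mV/2+Q^2h(N)/(2mV)$. Using this on the event $N>m$ gives
\[
D\le\E\big[|Q|;1\le N\le m\big]+\frac{mV}2\Pr(N>m)+\frac{\E[Q^2h(N)]}{2mV}\le4\Phi_m+\frac{\Phi_m}2+\frac{2\Phi_L}m .
\]
For $T\ge1+\ln m$, inequality \eqref{eq:Phi} now yields
\[
\int_0^{2T}D\le15(1+\ln m)T+\frac{2(1+\ln L)^2(1+2T)}m\le21(1+\ln m)T .
\]
Finally, $1+\ln m=O(\ln\ln(16+n/k^2))$. This proves (ii).\qed

\subsection{Proof of Proposition \ref{prop:sig}}

The signal is assembled from Pareto segments along rays.

\begin{lemma}\label{lem:ray}
Let $x,x'\in\mathbb{R}^n_+$ with $|x|=|x'|=1$, and let $0<a<c$.
\begin{enumerate}
\item[(i)] For every mechanism, $\int_a^ct(rx)r^{-2}\dd r$ is at most one. It changes by at most $2|x-x'|$ when $x$ is replaced by $x'$.
\item[(ii)] Suppose that an event has probability $p$ and conditional mean type $vx$, with $v\ge c$. Put $\gamma=pv/\ln(c/a)$. By pooling the event with zero types of probability at most $\int_a^c\gamma r^{-2}\dd r$, nature can turn it into the estimates $rx$, $r\in[a,c]$, with measure $\gamma r^{-2}\dd r$.
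\end{enumerate}
\end{lemma}

\begin{proof}
By the envelope theorem, $U(rx)/r$ has derivative $t(rx)/r^2$ almost everywhere. So the integral in (i) equals $U(cx)/c-U(ax)/a$. Both claims follow from $0\le U(s)\le|s|$ and $|U(s)-U(s')|\le|s-s'|$.

For (ii), assign to the realization $r$ the mass $\gamma\dd r/(rv)$ from the event, independently of the type, and the mass $(1-r/v)\gamma\dd r/r^2$ from the zero types. The first masses integrate to $p$, and the estimate at $r$ is $rx$.
\end{proof}

We call the operation in (ii) \emph{spreading} the event over $[a,c]$. By (i), no mechanism earns more than $\gamma$ from the resulting estimates.

\step{Step 1: An index and a reserve.} Given $\theta$, draw $\xi\in[-\infty,\infty)$ with $\Pr(\xi\le\tau\mid\theta)=\exp(-Xe^{-\tau})$. Then $\E[\theta;\xi\le\tau]=M(\tau)$. Both $Xe^{-X/V}$ and $V(1-e^{-X/V})$ are at most $\min\{X,V\}$, so \eqref{eq:norm} gives
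\begin{equation}\label{eq:xi}
|M(\tau)|\le1+\tau,\qquad\Pr(\xi>\tau)\le(1+\tau)e^{-\tau}\qquad(\tau\ge0).
\end{equation}
Put
\[
\delta=\eps^2,\qquad b=(1+\eps)^3,\qquad w_j=\delta/(8j^2),
\]
and note that $\sum_{j\ge1}w_j\le\delta/4$. By \eqref{eq:xi}, $\Pr(\xi\le1)>\frac14$ and $\E[X;\xi\le1]\le2$. Using an independent coin, select an event $E_0\subseteq\{\xi\le1\}$ with probability $\delta$ and $\E[X;E_0]\le8\delta$. We call it the \emph{reserve}. We treat its types as zero, and account for this at the end through Lemma \ref{lem:cont}.

\step{Step 2: The high types.} Let $A$ be a large constant depending only on $\eps$, and put $T=A\Lambda$. Since $F$ is $\Lambda$-balanced, we can choose for each $j\ge0$ a point
\[
\tau_j\in\big[(1+\eps)^jT,(1+\eps)^{j+1}T\big)\qquad\text{with }D(\tau_j)\le\Lambda/\eps .
\]
Let $C_0=\{\xi\le\tau_0\}$. For $j\ge1$, let the cell $C_j=\{\tau_{j-1}<\xi\le\tau_j\}$ have probability $p_j$ and conditional mean type $v_jx_j$, where $|x_j|=1$. Then
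\[
\mu_j:=p_jv_j=|M(\tau_j)|-|M(\tau_{j-1})|>0,\qquad\mu_j|x_j-u|\le2\Lambda/\eps .
\]
Define $a_j=(4b/\delta)\exp(|M(\tau_j)|/b)$ for $j\ge0$. By \eqref{eq:xi},
\[
\ln(1/p_j)\ge\tau_{j-1}-\ln(1+\tau_{j-1}),\qquad\ln a_j\le\ln(4b/\delta)+(1+\tau_j)/b .
\]
Also $\tau_{j-1}\ge\tau_j/(1+\eps)^2$ and $\tau_j\ge(1+\eps)^jA$. The number $(1+\eps)^{-2}$ exceeds both $1/b$ and $\frac12$. So for large $A$,
\begin{equation}\label{eq:room}
1/p_j\ge a_j\qquad\text{and}\qquad\ln(w_j/p_j)\ge\tau_j/2\ge1\qquad\text{for all }j\ge1 .
\end{equation}
Call $C_j$ \emph{heavy} if $\mu_j\ge\sqrt{\Lambda\tau_j}$, and \emph{light} otherwise.

Spread each light cell over $[\mu_j/w_j,v_j]$. This has $\gamma=\mu_j/\ln(w_j/p_j)$. By \eqref{eq:room}, it uses at most $w_j$ of the reserve and yields revenue at most $2\sqrt{\Lambda/\tau_j}$.

A heavy cell has $\mu_j\ge1$, so $v_j\ge1/p_j\ge a_j$. Spread it over $[a_{j-1},a_j]$. This has $\gamma=b$. The intervals do not overlap, so the heavy cells together use at most $b/a_0\le\delta/4$ of the reserve. By Lemma \ref{lem:ray}(i), the revenue from a heavy cell exceeds $b\int_{a_{j-1}}^{a_j}t(ru)r^{-2}\dd r$ by at most
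\[
2b|x_j-u|\le(4b/\eps)\sqrt{\Lambda/\tau_j}.
\]

Now $\sum_j\sqrt{\Lambda/\tau_j}\le A^{-1/2}\sum_j(1+\eps)^{-j/2}$, which tends to zero as $A$ grows. For large $A$, we have thus used at most half of the reserve, and every mechanism earns at most
\begin{equation}\label{eq:tail}
\eps+b\int_{a_0}^\infty t(ru)\,r^{-2}\dd r\ \le\ \eps+b
\end{equation}
from the estimates constructed so far. We also take $A$ large enough that $\Pr(C_0)\ge1-\delta$.

\step{Step 3: Proof of part (i).} Let $\theta'$ equal zero on $E_0$ and $\theta$ elsewhere. Choose an integer $j_0\ge2$, depending only on $\eps$, such that $\ln\big(w_j/(je^{1-j})\big)\ge j/(1+\eps)$ for all $j>j_0$. We may assume $A>j_0$.

For $j_0<j\le\lceil\tau_0\rceil$, the event $\{j-1<\xi\le\min\{j,\tau_0\}\}$ has probability at most $je^{1-j}$. Let $\mu'_j$ be the expectation of $X$ restricted to it. Spread this event like a light cell, using at most $w_j$ of the remaining reserve. Its revenue is at most $(1+\eps)\mu'_j/j$. By \eqref{eq:xi}, $\sum_{i\le j}\mu'_i\le1+j$. Summation by parts gives $\sum_j\mu'_j/j\le3+\ln\tau_0$.

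Reveal all remaining types. They have $\xi\le j_0$, so they pay at most $|M(j_0)|\le1+j_0$ in total. Together with \eqref{eq:tail},
\[
R^+(\theta')\le(1+\eps)(3+\ln\tau_0)+1+j_0+\eps+b .
\]
Since $\tau_0\le2A\Lambda$ and $\E|\theta-\theta'|\le8\delta$, Lemma \ref{lem:cont} proves (i).

\step{Step 4: Moving the low types to the diagonal.} Assume now that $D(\tau)\le\eta(1+\tau^+)$ for all $\tau$. Put $V=e^{\tau_0}$ and $y=e^{-X/V}=\Pr(C_0\mid\theta)$. Let $H$ be a positive integer. Given $\theta$, draw $I\sim\operatorname{Binomial}(H-1,y)$ independently of everything else. Let $\hat\theta$ be the estimate of a buyer who learns which of $C_0,C_1,\dots$ occurred and, on $C_0$, also learns $I$. Any signal about $\hat\theta$ can be generated from $\hat\theta$ alone, and it then induces the same estimates of $\theta$ and of $\hat\theta$. So $R^+(\theta)\le R^+(\hat\theta)$.

We claim that $\hat\theta$ is close to $Xu$ on $C_0$. First,
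\[
\E[\theta;C_0,I=j]=\binom{H-1}j\E\big[\theta\,y^{j+1}(1-y)^{H-1-j}\big].
\]
This is a linear combination of the vectors $\E[\theta y^l]=M(\tau_0-\ln l)$ with $1\le l\le H$. The absolute coefficients, summed over $j$ and $l$, total $3^{H-1}$. The map $z\mapsto z-(\sum_iz_i)u$ is linear, so
\begin{equation}\label{eq:err1}
\E\big[\,\big|\hat\theta-|\hat\theta|u\big|;C_0\big]\le3^{H-1}\eta(1+\tau_0).
\end{equation}

Second, let $\hat y=(1+I)/H$ and $\hat X=-V\ln\hat y$. Direct calculation gives
\[
\E[(\hat y-y)^2\mid\theta]\le1/H,\qquad\E[y/\hat y\mid\theta]=1-(1-y)^H\le1 .
\]
The logarithmic mean is at least the geometric mean, so $y|\ln y-\ln\hat y|\le|y-\hat y|\sqrt{y/\hat y}$. By Cauchy--Schwarz, $\E[|X-\hat X|;C_0]=V\,\E[y|\ln y-\ln\hat y|]\le V/\sqrt H$. On $C_0$, the number $|\hat\theta|$ is the conditional mean of $X$ given $I$, and $\hat X$ is a function of $I$. Jensen's inequality and the triangle inequality then give
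\begin{equation}\label{eq:err2}
\E\big[\,\big||\hat\theta|-X\big|;C_0\big]\le2V/\sqrt H .
\end{equation}

Since $\tau_0\le2A\Lambda$, we can choose $H$ and then $\eta$, depending only on $\eps$ and $\Lambda$, so that \eqref{eq:err1} and \eqref{eq:err2} are each at most $\delta$. Define $\theta''$ to be zero on $E_0$, $Xu$ on $C_0\setminus E_0$, and $\hat\theta$ outside $C_0$. Then $\E|\hat\theta-\theta''|\le10\delta$, and Lemma \ref{lem:cont} gives
\begin{equation}\label{eq:reduce}
R^+(F)\le\frac{R^+(\theta'')}{1-\eps}+10\eps .
\end{equation}

\step{Step 5: Proof of part (ii).} Let $p_0=\Pr(C_0\setminus E_0)$ and $\pi=b/p_0$. We have $p_0\ge1-2\eps^2\ge e^{-3\eps^2}$, so $\ln\pi\le3\eps+3\eps^2\le b-1$. By \eqref{eq:norm}, every $v\ge\pi$ satisfies
\[
\E[\min\{X,v\}\mid C_0\setminus E_0]\le\frac{1+\ln v}{p_0}\le\frac{b+\ln(v/\pi)}{p_0}\le\pi+\pi\ln(v/\pi).
\]
Thus $\pi$ is admissible for $X$ conditional on $C_0\setminus E_0$. For the type $\theta''$, use the signal of Lemma \ref{lem:one}(ii) on this event and the signal of Step 2 elsewhere. Reveal any unused reserve, which pays nothing.

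The first signal produces diagonal estimates $ru$. Their measure $\nu_1$ on $r$ has mass $p_0$ and satisfies $p\,\nu_1([p,\infty))\le p_0\pi=b$ for every price $p$. It is supported on $[0,\beta]$, where $\beta=\pi\exp(|M(\tau_0)|/b)$. Let $\nu_2$ be the measure $br^{-2}\dd r$ on $[a_0,\infty)$. By \eqref{eq:tail}, every mechanism earns at most
\[
\eps+\int t(ru)\dd(\nu_1+\nu_2)(r).
\]
On the diagonal, the mechanism is a mechanism for one good with allocation $q\cdot u\in[0,1]$. A posted price is optimal for one good \citep{My81}, so the integral is at most $\sup_pp\,(\nu_1+\nu_2)([p,\infty))$. A price above $\beta$ earns at most $b$. A price of at most $\beta$ earns at most $b+\beta b/a_0=b+\pi\delta/4\le b+\eps$. Hence $R^+(\theta'')\le b+2\eps$, and \eqref{eq:reduce} gives $R^+(F)\le1+20\eps$.\qed

\section{Concluding remarks}

For additive values, the robust case for pure bundling weakens very slowly as exchangeability is relaxed. Over $k$-exchangeable priors, the worst-case relative loss vanishes exactly when $k$ grows faster than $\sqrt n$. When $k$ grows more slowly than $\sqrt n$, the ratio of guarantees is unbounded, and its leading term is attained by selling disjoint bundles at random prices.

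Our results are asymptotic and concern the seller's profit. We have not determined the rate at which $\rho(n,k)$ approaches one above the threshold. The lower bounds do apply to the buyer-optimal outcome of Deb and Roesler, because the seller earns at least $R^+(F)$ in every outcome. Whether that outcome is nearly efficient once $k/\sqrt n\to\infty$ is a separate question, which our upper bounds do not settle.

\appendix
\section{Proofs of the preliminary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:one}]
(i) A buyer with estimate $s$ pays $(\min\{s,c\}-a)^+/\ln(c/a)$. Drop the positive part and use $\E\min\{s,c\}\ge\Psi(c)$, which is Jensen's inequality.

(ii) If $\E X\le\pi$, reveal nothing. Otherwise put $\beta=\pi\exp(\E X/\pi-1)$, and let $s\in[\pi,\beta]$ satisfy $\Pr(s\ge p)=\pi/p$ on that interval. Then $\E\min\{s,V\}$ equals $V$ below $\pi$, equals $\pi+\pi\ln(V/\pi)$ on $[\pi,\beta]$, and equals $\E X$ above $\beta$. It is therefore at least $\Psi(V)$ everywhere, and $\E s=\E X$. So $X$ is a mean-preserving spread of $s$, which means that some signal induces the distribution of $s$. No price earns more than $\pi$ against it.

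By (ii) and the optimality of posted prices for one good, $B(F)$ is at most every admissible number. By (i), $B(F)>0$, and taking $a=B(F)$ in (i) shows that $B(F)$ is admissible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Any signal about $\theta'$ can be generated from $\theta'$ alone, and it is then also a signal about $\theta$. The two estimates satisfy $\E|s-s'|\le\E|\theta-\theta'|$. Fix a menu. Let $(q,t)$ be optimal for $s$, and let $(q',t')$ be optimal for $s'$ after all payments are multiplied by $1-\eps$. Adding the two optimality conditions gives
\[
\eps(t-t')\le(q-q')\cdot(s-s')\le|s-s'|.
\]
So the revenue of the original menu from $s$ is at most $(1-\eps)^{-1}$ times the revenue of the discounted menu from $s'$, plus $\E|\theta-\theta'|/\eps$. This holds for every menu, every signal about $\theta'$ and all best responses, and discounting preserves random pure bundling. Taking the infima and suprema that define $B$, $R$ and $R^+$ proves the lemma.
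\end{proof}

\end{document}
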